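# On the limit of the nonmonotone step size in extragradient algorithms for affine variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonmonotone step sizes of double inertial extragradient algorithms are known to converge. We study their limit for affine operators. For unconstrained least squares problems that are not too well conditioned, with equal starting points and a nonoscillation condition on the parameters, we prove a dichotomy: either the step size eventually takes every permitted increase, or it converges to the optimal constant step $1/(\lambda_-+\lambda_+)$. Here $\lambda_\pm$ are the extreme eigenvalues present in the initial residual, so this value does not involve the safety factor of the rule. In finite dimensions, for the norm-based rule with zero or suitably matched inertia, the second alternative holds if the permitted increases are large enough and either the safety factor is at least $4/5$ and the effective relaxation is at most one, or the effective relaxation is small. A version holds for skew-symmetric operators. Under polyhedral constraints, at a nondegenerate solution and for convergent corrector factors, a rule that is active infinitely often has limit at least $(1-O(\sqrt{1-\varrho}))/L$, where $L$ is the Lipschitz constant and the convergence factor $\varrho$ of the iterates is close to one.

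*2020 MSC:* 47J20, 65K15, 90C25

*Keywords:* Variational inequality; Extragradient method; Double inertial method; Nonmonotone step size; Optimal step size

## 1. Introduction

This paper studies the step size on which self-adaptive extragradient algorithms settle. Let $\mathbb C$ be a nonempty closed convex subset of a real Hilbert space $\mathbb H$, and let $\mathcal G:\mathbb H\to\mathbb H$ be $L$-Lipschitz continuous. The variational inequality problem is

$$\text{find } a^\dagger\in\mathbb C \text{ such that } \langle \mathcal G(a^\dagger),a-a^\dagger\rangle\ge0\quad\forall a\in\mathbb C.\tag{VI}$$

Least squares problems, including sparse recovery over an $\ell_1$-ball, give affine operators with a symmetric linear part. Bilinear games give skew-symmetric ones.

The extragradient method [1] and its one-projection variants [2–4] need a step size adapted to $L$. A common choice is a safety factor $\vartheta\in(0,1)$ divided by the latest local estimate of $L$. The early rules of this kind were nonincreasing [5]. Liu and Yang [6] allowed summable increases. Tan, Chen, Li and Ou [7] combined such a rule with two inertial terms and two step sizes per iteration. Recent work gives last-iterate rates for nonmonotone rules and treats locally Lipschitz operators [8,9].

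The analyses in [6,7] show that the step sizes $\beta_t$ converge to a limit $\beta_\infty\ge\min\{\beta_1,\vartheta/L\}$. To our knowledge, the limit has not been identified. One would expect it to be proportional to $\vartheta$. The data in [7, Table 4] suggest otherwise: raising $\vartheta$ by one half barely changes the suitably normalized iteration counts (see Section 4). This leads to our question:

> *Which step size does the nonmonotone rule select, and does it depend on the safety factor?*

Our contributions are as follows.

(i) For unconstrained least squares, under Conditions (C1)–(C4) below and with $a_0=a_1$, the limit never exceeds the optimal constant step $\beta^*=1/(\lambda_-+\lambda_+)$. It equals $\beta^*$ whenever the step size is reduced infinitely often (Theorem 1). This covers double inertia and both linesearch-free rules of [7].

(ii) For the norm-based rule in $\mathbb R^n$, with restrictions on the inertia, relaxation, safety factor and conditioning, we prove $\beta_t\to\beta^*$ with no assumption on the trajectory (Theorem 2). The cap on the growth of the step may be absent, or summable and large enough. The classical extragradient method is covered for $\vartheta\ge4/5$ on least squares, and for $\vartheta^2\ge4/5$ on bilinear games, with the corresponding optimal step.

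(iii) Under polyhedral constraints we consider slowly convergent runs with a nondegenerate limit, convergent corrector factors and infinitely many reductions. For these, the guarantee $\vartheta/L$ improves to almost $1/L$ (Theorem 3).

The closest earlier result is due to Dai and Yang [10]. For gradient descent on a strictly convex quadratic, they showed that the step $\|g\|/\|Ag\|$ tends to $2/(\lambda_-+\lambda_+)$; see [11,12] for related work. Without constraints, the norm-based rule is their step, multiplied by $\vartheta$, delayed by one iteration, capped, and used in a different iteration. As in that literature, we use Akaike's idea [13] of viewing the normalized residual as a distribution on the spectrum. The entropy function in Lemma 5 comes from replicator dynamics [14]. Step sizes near a stability threshold have also been studied in machine learning [15].

Section 2 puts the algorithms in a common form. Section 3 proves the three theorems. Section 4 compares them with the experiments of [7], and Section 5 concludes.

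## 2. Preliminaries

Fix $\psi\in[0,1)$, $\mu\in[0,1]$, $\zeta\in(0,1]$ and $\vartheta\in(0,1)$, with $\eta:=\zeta\mu+(1-\zeta)\psi<1$. Let $\delta_t\ge1$ and $\rho_t\ge0$.

**Algorithm 1.** Take $a_0,a_1\in\mathbb H$ and $\beta_1>0$. For $t\ge1$:

*Step 1.* Set $b_t=a_t+\psi(a_t-a_{t-1})$ and $c_t=a_t+\mu(a_t-a_{t-1})$.

*Step 2.* Set $d_t=\mathbf{Proj}_{\mathbb C}(c_t-\beta_t\mathcal G(c_t))$, $u_t=c_t-d_t$ and $n_t=u_t-\beta_t\mathcal G(c_t)$.

*Step 3.* With $H_t=\{w:\langle n_t,w-d_t\rangle\le0\}$, use the *half-space corrector* or the *direct corrector*:
$$f_t=\mathbf{Proj}_{H_t}(c_t-\gamma_t\beta_t\mathcal G(d_t))\quad\text{or}\quad f_t=c_t-\gamma_t(\beta_t\mathcal G(d_t)+n_t).$$

*Step 4.* Set $a_{t+1}=(1-\zeta)b_t+\zeta f_t$ and $\beta_{t+1}=\min\{\hat\beta_t,\delta_t\beta_t+\rho_t\}$, using the *norm rule* or the *inner product rule*:
$$\hat\beta_t=\frac{\vartheta\|u_t\|}{\|\mathcal G(c_t)-\mathcal G(d_t)\|}\quad\text{or}\quad\hat\beta_t=\frac{\vartheta(\|u_t\|^2+\|f_t-d_t\|^2)}{2\langle\mathcal G(c_t)-\mathcal G(d_t),f_t-d_t\rangle}.$$
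Put $\hat\beta_t=\infty$ if the denominator is not positive.

We call the rule *active* at $t$ if $\beta_{t+1}=\hat\beta_t$. It is active whenever the step size decreases. Table 1 recovers the four algorithms of [7], whose parameters are $\alpha_t,\theta,\upsilon,\kappa,w_t$. In its last three rows, our $\rho_t$ is $\upsilon$ times theirs.

**Table 1.** The algorithms of [7] as instances of Algorithm 1.

| Algorithm | $\beta_t$ | $\vartheta$ | $\gamma_t$ | Corrector | Rule |
|---|---|---|---|---|---|
| 3.1 | $\alpha_t$ | $\theta$ | $\upsilon$ | half-space | inner product or norm |
| 3.2 | $\upsilon\alpha_t$ | $\upsilon\theta$ | $1/\upsilon$ | half-space | inner product or norm |
| 3.3 | $\upsilon\alpha_t$ | $\upsilon\theta$ | $\kappa w_t/\upsilon$ | half-space | norm |
| 3.4 | $\upsilon\alpha_t$ | $\upsilon\theta$ | $\kappa w_t$ | direct | norm |

Steps 1 and 4 give
$$a_{t+1}=a_t+\eta(a_t-a_{t-1})-\zeta(c_t-f_t).\tag{1}$$
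The associated characteristic polynomial is
$$p_r(z):=(z-1)(z-\eta)+r\big((1+\mu)z-\mu\big).$$

**Lemma 1** ([7, Lemmas 3 and 9]). *If $\sum_t(\delta_t-1+\rho_t)<\infty$, then $\beta_\infty:=\lim\beta_t$ exists, is finite, and is at least $\min\{\beta_1,\vartheta/L\}$.*

The next lemma is of Poincaré–Perron type (cf. [16]). We include its proof.

**Lemma 2.** *Let $X_{t+1}=\mathcal L_tX_t$ in $\mathbb R^N$, where $\mathcal L_t\to\mathcal L$ and $\varrho:=\limsup\|X_t\|^{1/t}>0$. Then every cluster point of $X_t/\|X_t\|$ lies in the spectral subspace of $\mathcal L$ for the eigenvalues of modulus $\varrho$.*

**Proof.** Let $\varrho'>0$ not be the modulus of an eigenvalue. Split $X=X^++X^-$ according to moduli above and below $\varrho'$. For suitable norms and some $\varepsilon>0$,
$$|X_{t+1}^+|\ge(\varrho'+\varepsilon)|X_t^+|-o(1)|X_t|,\qquad |X_{t+1}^-|\le(\varrho'-\varepsilon)|X_t^-|+o(1)|X_t|.$$
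Let $k_t=|X_t^-|/|X_t^+|$. If $k_t\le1$ at a sufficiently late time, then from that time on $k_{t+1}\le kk_t+o(1)\le1$ with a fixed $k<1$. Hence $k_t\to0$ and $\varrho>\varrho'$. Otherwise $k_t>1$ for all large $t$. Then $\varrho<\varrho'$ and $1/k_t\le k/k_{t+1}+o(1)$, so $1/k_t\to0$. Apply this with $\varrho'$ slightly below and slightly above $\varrho$. □

## 3. Main results

We use the following conditions.

**(C1)** $\mathcal G(a)=Aa-v$, where $A$ is bounded, self-adjoint and positive semidefinite, and (VI) has a solution.

**(C2)** $\sum_t(\delta_t-1+\rho_t)<\infty$.

When $\mathbb C=\mathbb H$, we assume $\mathcal G(c_1)\ne0$. Let $\sigma$ be the spectral measure of $\mathcal G(c_1)$ with respect to $A$, and let $\lambda_-$ and $\lambda_+$ be the least and greatest points of its support. In $\mathbb R^n$, for almost every $c_1$, these are the extreme positive eigenvalues of $A$. Put
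$$\beta^*:=\frac1{\lambda_-+\lambda_+}.$$

**(C3)** $\dfrac{\lambda_-}{\lambda_-+\lambda_+}\le\dfrac13\min\{\vartheta,1-\vartheta\}$.

For $\vartheta=0.6$ this means $\lambda_+\ge6.5\lambda_-$. Some such condition is needed, since the norm rule always proposes $\vartheta/\lambda$ when $A=\lambda I$.

### 3.1. A dichotomy for the double inertial algorithms

**(C4)** $\gamma_t\in[\gamma_-,\gamma_+]\subset(0,4]$ for all $t$, with $\gamma_+\le2$ for the inner product rule. Moreover, with $\bar r=\zeta\gamma_+/4$, there is $z_0>\mu/(1+\mu)$ such that $p_{\bar r}(z_0)<0$.

**Remark 1.** Such a $z_0$ exists if $\psi=\mu=0$ and $\zeta\gamma_+<4$. It also exists if $\eta<\mu/(1+\mu)$, because then $p_r(\mu/(1+\mu))<0$ for every $r$. This includes the main choice $(\psi,\mu,\zeta)=(0.1,1,0.41)$ of [7], for which $\eta=0.469$. The bounds on $\gamma_t$ are automatic for Algorithms 3.1 and 3.2 of [7]. For Algorithms 3.3 and 3.4 they are an assumption on the run, which can be enforced by clipping $w_t$.

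Suppose that $\mathbb C=\mathbb H$, (C1) holds and $a_0=a_1$. Then $n_t=0$, and both correctors give
$$c_t-f_t=\gamma_t\beta_t(I-\beta_tA)\mathcal G(c_t).\tag{2}$$
By (1), $\mathcal G(a_t)=x_t(A)\mathcal G(c_1)$ and $\mathcal G(c_t)=y_t(A)\mathcal G(c_1)$, where $x_0=x_1=1$ and
$$y_t=(1+\mu)x_t-\mu x_{t-1},\qquad x_{t+1}=(1+\eta)x_t-\eta x_{t-1}-r_ty_t,$$
$$r_t(\lambda)=\zeta\gamma_t\beta_t\lambda(1-\beta_t\lambda).$$

**Lemma 3.** *Assume (C4), and let $\{\beta_t\}$ be any bounded positive sequence. Then $y_t>0$ on $[\lambda_-,\lambda_+]$, and the following hold.*

*(i) Given $\varepsilon>0$ and $T$, we have $y_t(\lambda')/y_t(\lambda)\to0$, uniformly over the pairs with $r_t(\lambda')-r_t(\lambda)\ge\varepsilon$ for all $t\ge T$.*

*(ii) If $r_t\to r$ uniformly, then $y_t^{1/t}\to z(r)$ uniformly, where $z(r)$ is the larger root of $p_r$. This root is strictly decreasing in $r\le\bar r$.*

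**Proof.** The values $r_t(\lambda)$ lie in a compact interval $[\underline r,\bar r]$. The ratios $\xi_t=x_t/x_{t-1}$ obey $\xi_{t+1}=\Phi_{r_t}(\xi_t)$, where
$$\Phi_r(\xi)=1+\eta-(1+\mu)r-\frac{\eta-\mu r}{\xi}=\xi-\frac{p_r(\xi)}\xi.$$
We have $\mu r\le\mu\zeta\le\eta$. Thus on $[z_0,\infty)$ the maps $\Phi_r$ are nondecreasing, concave and bounded by a common constant $M$. Also $\partial_r\Phi_r\le-k_0$ there, with $k_0=1+\mu-\mu/z_0>0$. Hence
$$\Phi_r(z_0)\ge\Phi_{\bar r}(z_0)=z_0+\varepsilon_0,\qquad\varepsilon_0>0.$$
Since $p_{\bar r}>0$ on $[1,\infty)$, we have $\xi_1=1>z_0$. All $\xi_t$ therefore lie in a fixed compact subset of $(z_0,\infty)$. In particular, $x_t>0$ and $k_0\le y_t/x_t\le1+\mu$.

Use the coordinate $\omega=\log(\xi-z_0)$. By concavity, the derivative of the transformed map satisfies
$$0\le\frac{(\xi-z_0)\Phi_r'(\xi)}{\Phi_r(\xi)-z_0}\le\frac{\Phi_r(\xi)-\Phi_r(z_0)}{\Phi_r(\xi)-z_0}\le k:=1-\frac{\varepsilon_0}M<1.$$
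Its derivative in $r$ is bounded and is at most $-k_0/M$.

For (i), the difference $\Delta_t=\omega_t(\lambda)-\omega_t(\lambda')$ satisfies
$$\Delta_{t+1}\ge k\min\{\Delta_t,0\}+\varepsilon k_0/M\qquad(t\ge T).$$
After a time independent of the pair, $\Delta_t\ge\varepsilon k_0/(2M)$. Then $\xi_t(\lambda')/\xi_t(\lambda)$ is bounded by a constant less than one, which proves (i).

For (ii), the uniform contraction shows that $\xi_t$ converges uniformly to the fixed point of $\Phi_r$ in $(z_0,\infty)$. This fixed point is $z(r)$, and it decreases strictly with $r$. □

**Theorem 1.** *Let $\mathbb C=\mathbb H$ and $a_0=a_1$, and assume (C1)–(C4). For either step size rule:*

*(i) $\beta_\infty\le\beta^*$.*

*(ii) Either $\beta_{t+1}=\delta_t\beta_t+\rho_t$ for all large $t$, or $\beta_\infty=\beta^*$. More precisely, $\beta_\infty=\beta^*$ if the rule is active infinitely often.*

*(iii) If $\gamma_t\equiv\gamma$ and $\beta_\infty=\beta^*$, then*
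$$\lim_{t\to\infty}\|\mathcal G(c_t)\|^{1/t}=z\Big(\frac{\zeta\gamma\lambda_-\lambda_+}{(\lambda_-+\lambda_+)^2}\Big).$$
*No constant step size gives a smaller factor. If $\lambda_->0$, every constant step other than $\beta^*$ gives a larger one.*

**Proof.** Let $\pi_t$ be the probability measure proportional to $y_t^2\sigma$. Note that
$$r_t(\lambda')-r_t(\lambda)=\zeta\gamma_t\beta_t(\lambda'-\lambda)\big(1-\beta_t(\lambda+\lambda')\big).$$
If $\beta_\infty<\beta^*$, then for small $\varepsilon>0$ Lemma 3(i) applies to all $\lambda\in[\lambda_-,\lambda_-+\varepsilon]$ and $\lambda'\in[\lambda_-+2\varepsilon,\lambda_+]$. The first interval has positive $\sigma$-measure, so $\pi_t$ converges weakly to the point mass at $\lambda_-$. If $\beta_\infty>\beta^*$, the same argument with $\lambda\ge\lambda_+-\varepsilon$ and $\lambda'\le\lambda_+-2\varepsilon$ gives the point mass at $\lambda_+$. Put $x=\beta_\infty\lambda_-$ in the first case and $x=\beta_\infty\lambda_+$ in the second.

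Let $\vartheta_t=\vartheta\beta_t/\hat\beta_t$. By Lemma 1, $\limsup\vartheta_t\le\vartheta$, and $\vartheta_t\to\vartheta$ along the active indices. Since $u_t=\beta_t\mathcal G(c_t)$ and $f_t-d_t=((1-\gamma_t)I+\gamma_t\beta_tA)u_t$, the two rules give, respectively,
$$\vartheta_t=x+o(1),\qquad\vartheta_t=\frac{2x\max\{\chi_t,0\}}{1+\chi_t^2}+o(1),\quad\text{where }\chi_t=1+\gamma_t(x-1).$$

*Case 1: $\beta_\infty<\beta^*$.* For both rules, $\limsup\vartheta_t\le x\le\vartheta/3$ by (C3). So the rule is active only finitely often.

*Case 2: $\beta_\infty>\beta^*$.* Now (C3) gives $x>(2+\vartheta)/3>\vartheta$, which is impossible for the norm rule. Consider the inner product rule, where $\gamma_t\le2$. If $x\ge1$, then
$$2x\chi_t-1-\chi_t^2=(\chi_t-1)(2\chi_t/\gamma_t-\chi_t+1)\ge0,$$
so $\liminf\vartheta_t\ge1$. If $x<1$, then $0<2x-1\le\chi_t\le1$, so
$$\liminf\vartheta_t\ge x(2x-1)\ge3x-2>\vartheta.$$
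Thus Case 2 cannot occur. This proves (i) and (ii).

For (iii), let the step sizes be any positive sequence with limit $\beta>0$. Lemma 3(ii) and the concavity of $\beta\lambda(1-\beta\lambda)$ in $\lambda$ give
$$\lim\|\mathcal G(c_t)\|^{1/t}=z\Big(\zeta\gamma\min_\pm\beta\lambda_\pm(1-\beta\lambda_\pm)\Big).$$
For $\beta\le\beta^*$ the minimum is attained at $\lambda_-$ and is nondecreasing in $\beta$, strictly so if $\lambda_->0$. For $\beta\ge\beta^*$ it is attained at $\lambda_+$ and is strictly decreasing. □

**Remark 2.** The first alternative in (ii) cannot be omitted, since $\beta_1$ and the permitted increases may be too small to reach $\beta^*$. If it holds from time $T$ on, then (i) forces $\sum_{t\ge T}\rho_t<\beta^*$. For the sequence $\rho_t=(t+1)^{-1.1}$ used in [7], this requires $T+1>(10\lambda_+)^{10}$.

### 3.2. Convergence to the optimal step size

We now give conditions under which the limit is $\beta^*$. Let $\tau\in(0,1]$, $\Theta\in(0,1)$, $q\in\{1,2\}$ and
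$$\varphi(x)=1-\tau x(1-x)\ge1-\tau/4.$$
Let $\Lambda\subset(0,1)$ be a finite set. In Lemmas 4 and 5, $\lambda_\pm$ denote its extreme points, and we assume
$$\lambda_-+\lambda_+=1,\qquad\lambda_-\le\tfrac13\min\{\Theta,1-\Theta\}.$$
For probability vectors $\pi_t$ on $\Lambda$, with expectations $\mathbb E_t$, consider
$$\pi_{t+1}(\lambda)=\frac{\varphi(s_t\lambda)^q\,\pi_t(\lambda)}{\mathbb E_t\varphi(s_t\lambda)^q},\qquad s_{t+1}=\frac{\Theta}{(\mathbb E_t\lambda^q)^{1/q}},\tag{3}$$
where $s_1>0$ and $\pi_1(\lambda_\pm)>0$. For $t\ge2$ we have $\Theta/\lambda_+\le s_t\le\Theta/\lambda_-$. We shall often use
$$\varphi(s\lambda)-\varphi(s\lambda')=\tau s(\lambda-\lambda')\big(s(\lambda+\lambda')-1\big).\tag{4}$$
The recursion has the fixed point $(\pi^*,1)$, where $\pi^*$ is carried by $\{\lambda_-,\lambda_+\}$ and
$$p^*:=\pi^*(\lambda_+)=\frac{\Theta^q-\lambda_-^q}{\lambda_+^q-\lambda_-^q}=\frac{\Theta^q-\lambda_-^q}{1-2\lambda_-}\in(0,1).$$

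**Lemma 4.** *The fixed point $(\pi^*,1)$ is locally exponentially stable. If $\Theta\ge4/5$, every solution of (3) converges to it.*

**Proof.** Put $z_t=\log(\pi_t(\lambda_+)/\pi_t(\lambda_-))$ and $z^*=\log(p^*/(1-p^*))$. By (4), $z_{t+1}=z_t+\Psi(s_t)$, where
$$\Psi(s)=q\log\big(1+k(s)s(s-1)\big),\qquad k(s)=\frac{\tau(1-2\lambda_-)}{\varphi(s\lambda_-)}.$$
For $s\le2$ we have $0<k(s)\le1$, because $\varphi(s\lambda_-)\ge1-s\lambda_-$. If $\pi_t$ has no mass at interior points of $\Lambda$, then $\log s_{t+1}=S(z_t)$. Here, with $p=e^z/(1+e^z)$,
$$S(z)=\log\Theta-\tfrac1q\log\big(p\lambda_+^q+(1-p)\lambda_-^q\big),\qquad0<-S'(z)\le\frac{1-p}q.\tag{5}$$

*Step 1: local stability.* Use the coordinates $z$, $\log s$ and $\pi(\lambda)/\pi(\lambda_-)$ for interior $\lambda$. The Jacobian at the fixed point is block triangular. The interior coordinates contribute the eigenvalues $(\varphi(\lambda)/\varphi(\lambda_-))^q\in(0,1)$. The other two are the roots of
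$$X^2-X-qk(1)S'(z^*).$$
By (5) the constant term lies in $(0,1)$, so both roots lie in the open unit disk.

*Step 2: the interior mass vanishes.* Let $\Theta\ge4/5$, so that $\lambda_-\le1/15$, and let $t\ge2$. If $1/4<\lambda<\lambda_+$, then $s_t(\lambda+\lambda_+)\ge\frac45(1+\lambda)>1$. By (4), $\pi_t(\lambda)/\pi_t(\lambda_+)\to0$.

Let $O_t=\pi_t(\lambda_+)/(1-\pi_t(\lambda_+))$. We always have $O_{t+1}\ge0.84^qO_t$. Indeed, if $s_t\ge1$, then $\varphi(s_t\lambda)$ is largest at $\lambda_+$. If $s_t<1$, then $\varphi(s_t\lambda)\le1$ on $\Lambda$ and $\varphi(s_t\lambda_+)\ge0.84$.

For large $t$, the inequality $O_t\le1$ implies
$$\mathbb E_t\lambda^q\le\tfrac12(1+4^{-q})+o(1)<(3/4)^q.$$
Then $s_{t+1}\ge16/15$, and (4) gives $O_{t+2}\ge(1+\varepsilon)O_{t+1}$ with a fixed $\varepsilon>0$. So $O_t>1$ infinitely often, and after each such time $O_t$ can fall for only two steps before it rises or exceeds one again. Hence eventually $O_t\ge0.84^{2q}$.

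It follows that $\pi_t(\lambda_+)^{1/q}\ge0.41$ and $s_{t+1}<3$ for large $t$. For $\lambda_-<\lambda\le1/4$ we then have $s_t(\lambda+\lambda_-)\le0.95$. By (4), $\pi_t(\lambda)/\pi_t(\lambda_-)\to0$.

*Step 3: the oscillation dies out.* By Step 2,
$$z_{t+1}=z_t+F(z_{t-1})+o(1),\qquad F(z):=\Psi(e^{S(z)}).$$
The function $F$ is continuous and bounded, has the sign of $z^*-z$, and is bounded away from zero outside each neighborhood of $z^*$. For any $\varepsilon>0$, therefore, $z_t$ returns below $z^*+\varepsilon$ infinitely often, and a late excursion above that level rises for at most two steps. The symmetric statement holds below $z^*-\varepsilon$. Writing $U=\limsup[z_t-z^*]_+$ and $W=\limsup[z^*-z_t]_+$, we get
$$U\le2\limsup[F(z_t)]_+,\qquad W\le2\limsup[-F(z_t)]_+.$$

Note that $p^*\ge\Theta^q\ge0.64$. For $z\ge z^*$, the number $s=e^{S(z)}$ lies in $[4/5,1]$, so $1-s+s^2\ge\max\{0.84,s\}$. With (5),
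$$-F(z)\le-q\log(1-s+s^2)\le\min\{0.175q,\ 0.36(z-z^*)\}.$$
Thus $W\le\min\{0.35q,\ 0.72U\}$.

For $z^*-0.35q\le z\le z^*$ we have $1-p\le(1+\frac{16}9e^{-0.7})^{-1}<0.532$. Hence $\log s\le0.532(z^*-z)/q$ and $1\le s<1.21$. Since
$$\log(1-s+s^2)\le\log s+\frac{(s-1)^2}s\le s\log s,$$
we obtain $F(z)\le0.65(z^*-z)$. Therefore $U\le1.3W\le0.936U$, and $U=W=0$. □

For smaller $\Theta$ we use a different argument, which controls occasional very large steps.

**Lemma 5.** *Let $q=2$. For every $\Theta\in(0,1)$ there is $\tau_0(\Theta)>0$, independent of $\Lambda$, such that for $\tau\le\tau_0(\Theta)$ every solution of (3) converges to $(\pi^*,1)$.*

**Proof.** Put $K_0=4/\Theta$ and $K=100/\Theta^2$, and assume $\tau K^2\le1/4$. The letter $C$ denotes constants depending only on $\Theta$. Define $m_t=\mathbb E_t\lambda^2$, $\iota(\lambda)=(\lambda_+-\lambda)(\lambda-\lambda_-)$, and
$$V_t=-\tfrac12\big(p^*\log\pi_t(\lambda_+)+(1-p^*)\log\pi_t(\lambda_-)\big)\ge0,\qquad J_t=[\log(s_t/K_0)]_+,$$
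$$D_t=\begin{cases}\tau\big((s_t-1)^2+\mathbb E_t\iota\big),&s_t\le K,\\ \log\varphi(s_t\lambda_+),&s_t>K.\end{cases}$$
If $s_t>K$, then $D_t\ge\log(1+\tau K^2/8)\ge\tau K^2/16$. Consequently,
$$\Theta^2D_t\ge625\tau/\Theta^2\ \text{ if }s_t>K,\qquad\Theta^2D_t\ge9\tau\ \text{ if }s_t>K_0.\tag{6}$$
For $t\ge2$ we have $s_t\ge\Theta$ and $e^{-\tau/3}\le1-\tau/4\le\varphi(s_t\lambda_-)\le1$.

*Step 1: moderate steps.* Let $t\ge2$ and $s_t\le K$. By (4),
$$h_t(\lambda):=\frac{\varphi(s_t\lambda)}{\varphi(s_t\lambda_-)}-1=\frac{\tau s_t}{\varphi(s_t\lambda_-)}\big((s_t-1)(\lambda^2-\lambda_-^2)-\iota(\lambda)\big).$$
Hence $|h_t|\le1/2$ and $\mathbb E_th_t^2+h_t(\lambda_+)^2\le C\tau D_t$. It follows that
$$|m_{t+1}-m_t|\le C\,\mathbb E_t|h_t|\le C\sqrt{\tau D_t}.$$
If instead $s_t>K$, then $\pi_{t+1}\ge e^{-2D_t-2\tau/3}\pi_t$, so $|m_{t+1}-m_t|\le3D_t$.

Now let $t\ge3$ and $s_t\le K$. Then
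$$\begin{aligned}V_{t+1}-V_t&=\tfrac12\log\mathbb E_t(1+h_t)^2-p^*\log(1+h_t(\lambda_+))\\&\le\mathbb E_th_t-p^*h_t(\lambda_+)+C\tau D_t\\&=\frac{\tau s_t}{\varphi(s_t\lambda_-)}\big((s_t-1)(m_t-\Theta^2)-\mathbb E_t\iota\big)+C\tau D_t.\end{aligned}$$
Since $m_{t-1}=\Theta^2/s_t^2$, we have $s_t(s_t-1)(m_{t-1}-\Theta^2)\le-\Theta^2(s_t-1)^2$. Replacing $m_t$ by $m_{t-1}$ costs at most $C\tau|s_t-1||m_t-m_{t-1}|$. By the two bounds above, this is at most $C\tau(D_t+D_{t-1})$. Thus
$$V_{t+1}-V_t\le-\Theta^2D_t+C\tau(D_t+D_{t-1}).\tag{7}$$

*Step 2: large steps.* Let $s_t>K$, and write $\varphi$ for $\varphi(s_t\lambda)$. Jensen's inequality gives
$$(\mathbb E_t\varphi^2)^{-1}=\mathbb E_{t+1}\varphi^{-2}\ge(\mathbb E_{t+1}\varphi)^{-2}.$$
Also $\mathbb E_{t+1}\varphi\le1+\tau\Theta^2s_t^2/s_{t+2}^2$, and $\Theta e^{J_j}\le s_j\le K_0e^{J_j}$ for $j\ge2$. Hence
$$\tfrac12\log\mathbb E_t\varphi^2\le\tau K_0^2+2[J_t-J_{t+2}]_+.$$
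Using $p^*\ge\frac89\Theta^2$ and (6), we find
$$V_{t+1}-V_t\le\tfrac12\log\mathbb E_t\varphi^2-p^*D_t+\tfrac\tau3\le-\tfrac34\Theta^2D_t+2[J_t-J_{t+2}]_+.\tag{8}$$

*Step 3: the step size rises slowly.* Write $\varphi=\varphi_1\varphi_2$, where $\varphi_1=\max\{\varphi,1\}$ is nondecreasing in $\lambda$ and $\varphi_2\in[1-\tau/4,1]$. Chebyshev's association inequality yields
$$m_{t+1}\ge(1-\tau/4)^2\,\frac{\mathbb E_t\lambda^2\varphi_1^2}{\mathbb E_t\varphi_1^2}\ge(1-\tau/4)^2m_t.$$
Thus $[J_t-J_{t-1}]_+\le\tau/3$ for $t\ge3$. This quantity vanishes unless $s_t>K_0$, so by (6) it is also at most $\Theta^2D_t/27$. Since $J_t\ge0$, the total decrease of $J_t$ is at most its initial value plus its total increase. Therefore
$$\sum_{t=3}^N[J_t-J_{t+2}]_+\le2\sum_{t=3}^{N+1}[J_t-J_{t+1}]_+\le2J_3+\frac{4\tau}3+\frac{2\Theta^2}{27}\sum_{t=3}^ND_t.$$

Summing (7) and (8), and using $\frac34-\frac4{27}>\frac12$, gives
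$$\Big(\frac{\Theta^2}2-2C\tau\Big)\sum_{t=3}^ND_t\le V_3+4J_3+3+C\tau D_2.$$
Take $\tau_0=\min\{1/(4K^2),\Theta^2/(8C)\}$. Then $\sum D_t<\infty$. By (6), $s_t\le K$ eventually. Hence $s_t\to1$, $\mathbb E_t\iota\to0$ and $m_t\to\Theta^2$, which means that $\pi_t\to\pi^*$. □

**Theorem 2.** *Let $\mathbb C=\mathbb H=\mathbb R^n$ and use the norm rule. Suppose that $\gamma_t\equiv\gamma$, $\eta=\mu/(1+\mu)$ and $\tau:=\zeta(1+\mu)\gamma\in(0,1]$. Assume one of the following.*

*(a) (C1) and (C3) hold, and $\vartheta\ge4/5$.*

*(b) (C1) and (C3) hold, and $\tau\le\tau_0(\vartheta)$.*

*(c) $\mathcal G(a)=Aa-v$ has a zero, $A^\top=-A$, $\tau=1$ and $\vartheta^2\ge4/5$. Condition (C3) holds with $A^\top A$ and $\vartheta^2$ in place of $A$ and $\vartheta$. In this case put $\beta^*=(\lambda_-+\lambda_+)^{-1/2}$.*

*Then the following statements hold for every $\beta_1>0$.*

*(i) The uncapped rule $\beta_{t+1}=\hat\beta_t$ gives $\beta_t\to\beta^*$ at a geometric rate, and $\beta^*$ is the optimal constant step.*

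*(ii) Let $\bar\rho_t>0$ and $\bar\rho_t^{1/t}\to1$, for example $\bar\rho_t=(t+1)^{-1.1}$. There is $M_0$, depending on the problem, the parameters and the initial data, with the following property. If $\rho_t=M\bar\rho_t$ with $M\ge M_0$, then the rule in Algorithm 1 is active at every iteration and $\beta_t\to\beta^*$.*

**Proof.** Since $(1+\mu)\eta=\mu$, Eq. (1) gives $c_{t+1}=c_t-\zeta(1+\mu)(c_t-f_t)$. Identity (2) holds for any affine operator. So $g_t=\mathcal G(c_t)$ satisfies
$$g_{t+1}=\varphi(\beta_tA)g_t,\qquad\hat\beta_t=\vartheta\|g_t\|/\|Ag_t\|.$$
As $g_1$ lies in the range of $A$, we have $\lambda_->0$.

In cases (a) and (b), let $\pi_t$ be the normalized spectral measure of $g_t$ for $\beta^*A$. The uncapped iteration is (3) with $q=2$, $\Theta=\vartheta$ and $s_t=\beta_t/\beta^*$.

In case (c), if $A^\top Aw=\lambda w$, then
$$\|\varphi(\beta A)w\|^2=\big((1-\beta^2\lambda)^2+\beta^2\lambda\big)\|w\|^2=\varphi(\beta^2\lambda)\|w\|^2.$$
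With spectral measures for $(\beta^*)^2A^\top A$, we obtain (3) with $q=1$, $\Theta=\vartheta^2$ and $s_t=(\beta_t/\beta^*)^2$.

Lemmas 4 and 5 give convergence to the fixed point, and its exponential stability makes the convergence geometric. A constant normalized step $s$ has convergence factor $\max_{\lambda\in\Lambda}\varphi(s\lambda)^{q/2}$. As in Theorem 1(iii), this is least at $s=1$. This proves (i).

For the uncapped sequence, $M_0:=\sup_t|\beta_{t+1}-\beta_t|/\bar\rho_t$ is finite. If $M\ge M_0$, induction shows that the capped and uncapped runs coincide. □

**Remark 3.** The relation $\eta=\mu/(1+\mu)$ holds without inertia, and $\psi=\mu=0$, $\zeta=\gamma=1$ is the classical extragradient method. It also holds with double inertia when $\zeta<1/(1+\mu)$ and $\psi=\mu\big(\frac1{1+\mu}-\zeta\big)/(1-\zeta)$. In the symmetric case, the local part of Lemma 4 gives conclusions (i) and (ii) for every $\vartheta\in(0,1)$ and $\tau\le1$ on a nonempty open set of initial data, provided that the extreme positive eigenvalues of $A$ satisfy (C3).

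### 3.3. Polyhedral constraints

With constraints, the eigenspaces of $A$ are no longer invariant under the iteration. Let $N$ be the normal cone of $\mathbb C$ at a solution $a^\dagger$, and let $P$ be the orthogonal projector onto $N^\perp$.

**(C5)** $\mathbb C\subset\mathbb R^n$ is a polyhedron, $0\ne-\mathcal G(a^\dagger)\in\operatorname{ri}N$, and $A$ is positive definite on $N^\perp$.

For the half-space corrector, let $\Pi$ be the orthogonal projector onto $\mathcal G(a^\dagger)^\perp$. For the direct corrector, let $\Pi=I$. Put $\tilde L=\|\Pi A\Pi\|$ for the inner product rule and $\tilde L=\|A\|$ for the norm rule. In either case $\tilde L\le L$.

**Theorem 3.** *Assume (C1), (C2) and (C5). Suppose that $\zeta(1+\mu)\le1$, $\gamma_t\to\gamma\in(0,2)$ and $a_t\to a^\dagger$. Put $\varrho=\limsup\|a_t-a^\dagger\|^{1/t}$. There is $\varrho_0<1$, depending only on $\psi,\mu,\zeta,\gamma$, such that if $\varrho\ge\varrho_0$ and the rule is active infinitely often, then*
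$$\beta_\infty\tilde L\ge1-\nu-\frac{\sqrt\nu}\vartheta,\qquad\nu:=\frac{(1-\varrho)(\varrho-\eta)}{\zeta\gamma\big((1+\mu)\varrho-\mu\big)}.\tag{9}$$

**Proof.** Put $e_t=c_t-a^\dagger$, $Q_t=I-\beta_tA$, $Q=\lim Q_t$ and $B=\beta_\infty\Pi A\Pi$.

*Step 1: linearization.* We use the standard identification of the active face (cf. [17]). If $w$ is near $-\beta_\infty\mathcal G(a^\dagger)$, then $a^\dagger+Pw$ is a point of $\mathbb C$ with normal cone $N$, and $(I-P)w\in N$. So $\mathbf{Proj}_{\mathbb C}(a^\dagger+w)=a^\dagger+Pw$. For large $t$ this gives
$$d_t-a^\dagger=PQ_te_t,\qquad u_t=(I-PQ_t)e_t.$$
Since $\beta_t\mathcal G(d_t)+n_t=Q_tu_t$, the point projected by the half-space corrector is
$$d_t+(I-\gamma_tQ_t)u_t+\gamma_tn_t.$$
Here $u_t\to0$ and $n_t\to-\beta_\infty\mathcal G(a^\dagger)\ne0$, so this point eventually lies outside $H_t$. Hence
$$f_t-d_t=\Pi_t(I-\gamma_tQ_t)u_t,$$
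where $\Pi_t$ projects onto $n_t^\perp$ and $\Pi_t\to\Pi$. For the direct corrector the same formula holds with $\Pi_t=I$. Consequently $c_t-f_t=R_te_t$, with
$$R_t\to R=(I-\Pi+\gamma\Pi Q)(I-PQ).$$
Because $\Pi P=P$, we have $(I-\Pi)R=I-\Pi$. On the range of $\Pi$, we have $R=\gamma\mathcal M$, where
$$\mathcal M=(I-B)-(I-B)P(I-B)$$
is symmetric and $\mathcal M\preceq I-B\preceq I$. All eigenvalues of $R$ are therefore real and at most $\bar k=\max\{1,\gamma\}<2$.

*Step 2: the limiting direction.* By (1), the vector $X_t=(a_t-a^\dagger,a_{t-1}-a^\dagger)$ eventually satisfies $X_{t+1}=\mathcal L_tX_t$ with $\mathcal L_t\to\mathcal L$. The eigenvalues of $\mathcal L$ are the roots of $p_{\zeta k}$, where $k$ runs over the eigenvalues of $R$. Since $\eta\ge\zeta\mu$,
$$p_{\zeta\bar k}(-1)=2(1+\eta)-\zeta\bar k(1+2\mu)>2\big(1-\zeta(1+\mu)\big)\ge0.$$
Choose $\varrho_0\in(\max\{\sqrt\eta,1/2\},1)$ so that, for $z\in[\varrho_0,1]$,
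$$p_{\zeta\bar k}(-z)>0,\qquad(1-z)(z-\eta)<\zeta\big((1+\mu)z-\mu\big).$$

Now $\varrho\in[\varrho_0,1]$. The first inequality excludes the eigenvalue $-\varrho$, because $p_r(-\varrho)$ decreases with $r$. Nonreal roots require $k>0$, and their squared modulus is $\eta-\mu\zeta k\le\eta$. So the only possible eigenvalue of modulus $\varrho$ is $\varrho$ itself.

This eigenvalue corresponds to $k=\gamma\nu\in[0,1)$. It is a simple root of $p_{\zeta k}$, since the product of the roots is less than $\varrho^2$. As $k\ne1$, the generalized eigenspace of $R$ lies in the range of $\Pi$, where $R$ is symmetric. The spectral subspace in Lemma 2 is thus
$$\{(\varrho e,e):\ \Pi e=e,\ \mathcal Me=\nu e\}.$$

Along a subsequence of active indices, $e_t/\|X_t\|$ therefore tends to some $e\ne0$ with $\Pi e=e$ and $\mathcal Me=\nu e$. Set $d=P(I-B)e$ and $u=e-d$. Then $u_t/\|X_t\|\to u$ along this subsequence, $\Pi u=u$, and
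$$(I-B)u=\nu e=\nu(u+d).\tag{10}$$
Moreover $u\ne0$. Otherwise $e\in N^\perp$ and $PAe=0$, contrary to (C5).

*Step 3: the limit of the rule.* The norm rule gives $\vartheta\|u\|=\beta_\infty\|Au\|$. The inner product rule gives
$$2\langle Bu,g\rangle=\vartheta(\|u\|^2+\|g\|^2),\qquad g=\Pi(I-\gamma Q)u,$$
and hence $\vartheta\|u\|\le\|Bu\|$. With $\ell=\beta_\infty\tilde L$, both imply
$$\vartheta^2\|u\|^2\le\ell\langle Bu,u\rangle.\tag{11}$$

*Step 4: the estimate.* Suppose that $\Delta:=1-\nu-\ell>\sqrt\nu/\vartheta$. Since $0\preceq B\preceq\ell I$, Eq. (10) gives $u=\nu((1-\nu)I-B)^{-1}d$. Thus $\nu>0$, $d\ne0$, and
$$\nu\|d\|\le\|u\|\le\frac\nu\Delta\|d\|,\qquad\langle Bu,u\rangle\le\frac{\nu^2}{\Delta^2}\langle Bd,d\rangle.$$
The definition of $d$ gives $\langle u,d\rangle=\langle Be,d\rangle$. By (10),
$$\langle Bd,d\rangle=\langle(I-B)u,d\rangle=\nu\langle u+d,d\rangle\le\nu\Big(1+\frac\nu\Delta\Big)\|d\|^2.$$
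Substitution in (11) yields $\vartheta^2\Delta^2\le\nu\ell(1+\nu/\Delta)$. But $\ell\le1-\Delta$ and $\nu/\Delta<\Delta$. Hence $\vartheta^2\Delta^2<\nu$, a contradiction. □

**Remark 4.** For Algorithms 3.1 and 3.2 of [7], $\gamma_t$ is a constant in $(0,2)$. The parameter condition [7, Eq. (22)] guarantees that their iterates converge. It also implies $1-\zeta>\zeta^2\mu(1+\mu)$, which is equivalent to $\zeta(1+\mu)<1$.

**Remark 5.** For a constant step $\beta>1/\|\Pi A\Pi\|$ and constant $\gamma$, the matrix $\mathcal M\preceq I-B$ has a negative eigenvalue. Since $p_r(1)=r$, the matrix $\mathcal L$ then has an eigenvalue greater than one. So when $\tilde L=\|\Pi A\Pi\|$, estimate (9) says that the limiting step is at least $1-O(\sqrt{1-\varrho})$ times any linearly stable constant step. The safety factor enters only the error term.

**Remark 6.** The results have the following limitations.

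(i) Outside the setting of Theorem 2 and Remark 3, we do not decide whether the rule is active infinitely often.

(ii) The constant $\tau_0(\vartheta)$ is independent of the problem and its dimension, but the value given by our proof is very small.

(iii) Theorem 3 gives only a lower bound, and all three theorems concern affine operators.

## 4. Comparison with published numerical experiments

We ran no new experiments. Instead, we rescale the iteration counts reported in [7, Table 4] for $\ell_1$-constrained least squares, with $\theta=0.6$, $\kappa=1.5$ and $\zeta=0.25$.

For a slowly converging run with fixed inertia, the count should be roughly proportional to $1/(\gamma\beta)$. Table 2 multiplies each count by the factor $\gamma$ of Table 1, with $w_t$ replaced by one. The entries are therefore rough proxies for $1/\beta$.

**Table 2.** Iteration counts from [7, Table 4], multiplied by $\gamma$ and rounded.

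| Algorithm | $\gamma$ | $\upsilon=0.8$ | $0.9$ | $1.0$ | $1.1$ | $1.2$ |
|---|---|---|---|---|---|---|
| 3.1 | $\upsilon$ | 813 | 810 | 802 | 801 | 803 |
| 3.2 | $1/\upsilon$ | 806 | 809 | 802 | 802 | 806 |
| 3.3 | $\kappa/\upsilon$ | 799 | 800 | 797 | 792 | 786 |
| 3.4 | $\kappa$ | 794 | 788 | 783 | 776 | 767 |

Along each of the last three rows, $\vartheta=\upsilon\theta$ grows from $0.48$ to $0.72$. If the step size were proportional to $\vartheta$, these rows would fall by one third. Instead, all twenty entries lie within $3\%$ of $790$.

This is consistent with all four algorithms selecting nearly the same predictor step. It is evidence only: these runs lie outside Theorems 1 and 2, and the hypotheses of Theorem 3 cannot be checked from the published data.

## 5. Conclusions

Under the conditions of Theorem 1, a nonmonotone step size that keeps being reduced converges to the optimal constant step, whose value does not involve the safety factor. Theorem 2 gives parameter ranges in which convergence to the optimal step is guaranteed once the cap is large enough, including the classical extragradient method with a large safety factor. Under the conditions of Theorem 3, the limiting step of a slowly converging constrained run is at least nearly $1/L$.

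Three questions remain open: whether Theorem 2(a) holds for all $\vartheta\in(0,1)$, whether (9) has a matching upper bound for generic starting points, and what the limit is for nonlinear operators.
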